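# Exact tensor completion from whole frames, without incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of third-order tensors of low rank in the sense of the tensor singular value decomposition (t-SVD). Existing guarantees sample entries or tubes, and they require incoherent singular spaces. We let the sampled units be entries, scan lines, rectangular patches or entire frontal slices (frames), and we assume no incoherence. For each of these models and every tensor $M$, we show that the required sampling rate is governed by one algebraic quantity $\rho(M)$: the largest loss of average rank per deleted spatial dimension. At rate $p$, no method succeeds on a neighborhood of $M$ with probability above $p/\rho(M)$. Conversely, an efficient algorithm recovers $M$ exactly at rate $\rho(M)$ times a factor polylogarithmic in the size and conditioning of $M$. The algorithm learns a change of spatial coordinates from the samples and then minimizes the tensor nuclear norm. In particular, any $n\times n\times n$ tensor of tubal rank $r$, after an inverse-polynomial random perturbation of its factors, is recovered exactly from $r\,\mathrm{polylog}(n)$ random frames. Fewer than $r$ frames do not suffice.

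## 1 Introduction

Videos, image stacks and other multiway data are stored as tensors, and part of such an array is often missing. What can be restored depends on the notion of rank. Zhang and Aeron [1] used the t-SVD [2], which treats a tensor as a matrix of tubes multiplied by circular convolution. They showed that minimizing the tensor nuclear norm (TNN) recovers an incoherent tensor from a number of random entries close to its degrees of freedom.

They also noticed that sampling entries couples the Fourier slices, so that incoherence is needed only on average over the frequencies. Sampling tubes has no such effect. This observation raises two questions.

First, how much can the coupling do? A bound on CP or Tucker rank cannot restore a missing frame, since rescaling a frame raises neither rank. We show that the t-SVD restores missing frames even when almost all frames are missing.

Second, is averaged incoherence what determines the sampling rate? We show that it is, but only after the best change of spatial coordinates. That change can be learned from the samples, and the resulting rate is optimal for each tensor up to polylogarithmic factors.

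### 1.1 Related Work

Table 1 lists guarantees for $n\times n\times n_3$ tensors, with $N=2nn_3$. The coherence $\mu$, the loss rate $\rho\le\mu$ and the conditioning $\kappa$ are defined in Section 3.

**Table 1.** Guarantees for t-SVD completion. Here $r$ is the tubal rank, $\bar r$ is the average rank, and $\mu_0$ is the incoherence parameter of the cited paper.

| Source | Sampled units | Sufficient rate | Incoherence |
|---|---|---|---|
| [1], [3] | entries | $(\mu_0r/n)\log^2N$ | averaged |
| [4] | entries | $(\mu_0\bar r/n)\log N$ | averaged |
| [1] | tubes | $(\mu_0r/n)\log^2N$ | in each Fourier slice |
| Theorem 3.3 | entries, lines, patches, frames | $\mu\log^2N$ | averaged, matrix-valued |
| Theorem 3.1 | entries, lines, patches, frames | $\rho\,\mathrm{polylog}(N\kappa)$ | none |

#### 1.1.1 Tensor Completion Based on t-SVD

Lu et al. [3] revised the proof in [1]. Song, Ng and Zhang [4] replaced tubal rank by average rank, and Su et al. [5] allowed samples concentrated on selected slices. All these results assume incoherence. We know of no earlier guarantee for the t-SVD when the data are a few whole frames.

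#### 1.1.2 Matrix Completion Based on Reweighting

The optimal rate for incoherent matrices was recently established in [6], [7]. Yan et al. [6] also proved uniqueness of the minimum-rank completion under a support condition. For matrices sampled entrywise, their parameter is equivalent to our $\rho$. That result does not provide an efficient algorithm.

Chen et al. [8] showed that suitable diagonal weights remove coherence. Wang, Zhang and Zhang [9] proposed estimating such weights from the data. Kelner et al. [10] complete 99% of the rows and columns of any low-rank matrix, and the whole matrix when its singular spaces are regular. We borrow from [10] the ideas of filtering heavy rows and of measuring error outside a small unknown set.

Making a family of subspaces isotropic by a linear map goes back to Barthe [11], Forster [12] and Brascamp–Lieb theory [13]. Our balancing step is a regularized fixed-point iteration in the style of Tyler [14]. Our trimming step adapts the outlier removal of Dunagan and Vempala [15].

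#### 1.1.3 Recovery from Blocks and Frames

Block sampling has been studied for sparse vectors [16]. For generic tensors, realization theory [17] gives recovery from a run of *consecutive* frames. Missing slices have also been filled in under a different model, low rank after delay embedding [18].

### 1.2 Organization of the paper

Section 2 fixes notation and Section 3 states the results. Section 4 derives the main theorem from two propositions and proves the lower bound. Section 5 treats examples and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Notations and preliminaries

Put $N=(n_1+n_2)n_3$. We identify $A\in\mathbb R^{n_1\times n_2\times n_3}$ with the block circulant matrix whose first block column lists the frames of $A$. The t-product and the tensor transpose become the matrix product and transpose. The singular values of $A$ are those of its Fourier slices.

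A *projector* is a block circulant orthogonal projector, that is, the projector onto a shift-invariant subspace. We write $P\wedge Q$ for the projector onto the intersection of two ranges.

**Definition 2.1 (Trace, rank and norms).** Let $\tau=\operatorname{tr}/n_3$ and $\operatorname{rk}A=\operatorname{rank}(A)/n_3$. Thus $\operatorname{rk}A$ is the average of the multi-rank, the list of ranks of the Fourier slices. The tubal rank is the maximum of that list. We write $\|A\|$ for the spectral norm, and
$$\langle A,B\rangle=\tau(A^\top B),\qquad \|A\|_F^2=\langle A,A\rangle,\qquad \|A\|_*=\tau\big((A^\top A)^{1/2}\big).$$
The last quantity is the TNN divided by $n_3$. Note that $\|A\|\le\sqrt{n_3}\|A\|_F\le n_3\|A\|_*$. Finally,
$$\mathcal L(k,\varepsilon)=\{K+E:\ \operatorname{rk}K\le k,\ \|E\|\le\varepsilon\}.$$

**Definition 2.2 (Tiles).** Fix partitions of $\{1,\dots,n_1\}$ and $\{1,\dots,n_2\}$ into groups. A *tile* is a set $t=I\times J\times\{k\}$, where $I$ and $J$ are groups. The tensor $A_t$ equals $A$ on $t$ and is zero elsewhere.

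Singleton groups give entries. A single group on each side gives frames. Other partitions give scan lines and patches.

**Definition 2.3 (Static tensors).** A square tensor is *static* if its first frame is block diagonal with respect to the groups and its other frames vanish. For square $A$, let $\operatorname{dg}A$ be the static tensor formed from the diagonal blocks of its first frame. For a static projector $G$, put $\operatorname{codim}G=\tau(I-G)$, which is an integer.

Multiplying by a static tensor applies the same matrix to each frame, and it commutes with $A\mapsto A_t$. The map $\operatorname{dg}$ preserves positivity and $\tau$, and $\operatorname{dg}(DAD')=D(\operatorname{dg}A)D'$ for static $D,D'$. Eigenvalues and eigenvectors of a symmetric static tensor refer to its first frame. Each eigenvector is chosen inside one group.

**Definition 2.4 (Row norm).** Let $\|A\|_{\rm row}=\|\operatorname{dg}(AA^\top)\|^{1/2}$.

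Call the rows of one group within one block row a *strip*. Then $\|A\|_{\rm row}$ is the largest spectral norm of a strip. A tile of $AB^\top$ is a strip of $A$ times a transposed strip of $B$. Hence $\|A\|_{\rm row}\le\|A\|$ and
$$\|AB\|_{\rm row}\le\|A\|_{\rm row}\|B\|,\quad \|(AB^\top)_t\|\le\|A\|_{\rm row}\|B\|_{\rm row},\quad \|(AB^\top)_t\|_F\le\|A\|_F\|B\|_{\rm row}.\tag{1}$$

A *sample at rate $q$* is a set $\Omega$ containing each tile independently with probability $q$. Put $\mathcal R_\Omega A=q^{-1}\sum_{t\in\Omega}A_t$. A sample at rate $p\ge kq$ can be used to simulate $k$ independent samples at rate $q$, since their union has rate at most $p$. We call these *batches*.

We use the following form of the matrix Bernstein inequality [19, Theorem 1.6].

**Theorem 2.1.** Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $d_1+d_2\le N^3$. Suppose $\|Y_i\|\le B$, and suppose that $\|\sum\mathbb EY_iY_i^\top\|$ and $\|\sum\mathbb EY_i^\top Y_i\|$ are at most $v$. Then, with probability at least $1-N^{-20}$,
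$$\Big\|\sum Y_i\Big\|\le C\big(\sqrt{v\log N}+B\log N\big).$$

Since $\sum_tA_tA_t^\top=\operatorname{dg}(AA^\top)$, a fixed $A$ satisfies, with the same probability,
$$\|\mathcal R_\Omega A-A\|\le C\sqrt{\tfrac{\log N}{q}}\max\{\|A\|_{\rm row},\|A^\top\|_{\rm row}\}+C\tfrac{\log N}{q}\max_t\|A_t\|.\tag{2}$$

## 3 Main Result

### 3.1 Tensor Completion with Random Tile Sampling

Fix any tiling and any tensor $M\ne0$. We observe $M$ on a sample $\Omega$ at rate $p\le1$.

**Definition 3.1 (Loss rate).** Let $\rho(M)$ be the least $\beta$ such that
$$\operatorname{rk}(GM)\ge\operatorname{rk}M-\beta\operatorname{codim}G,\qquad \operatorname{rk}(MG)\ge\operatorname{rk}M-\beta\operatorname{codim}G$$
for all static projectors $G$ of the appropriate size.

Taking $G=0$ gives $\rho(M)\ge\operatorname{rk}M/\min(n_1,n_2)\ge1/N$. Multiplying $M$ by invertible static tensors does not change $\rho$. The next definition is the same condition with numerical rank in place of rank.

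**Definition 3.2 (Redundancy).** The tensor $M$ is *$(\beta,\kappa)$-redundant* if $\|M\|\le1$ and, for all static projectors $G$, each of $GM$ and $MG$ has at least $(\operatorname{rk}M-\beta\operatorname{codim}G)\,n_3$ singular values that are at least $1/\kappa$.

Every $M$ with $\|M\|\le1$ is $(\rho(M),\kappa)$-redundant for some finite $\kappa$. Indeed, the static projectors of a given codimension form a compact set, on which the relevant singular value is continuous and positive.

**Theorem 3.1.** There is an absolute constant $c_0$ with the following property. Suppose $M$ is $(\beta,\kappa)$-redundant and
$$p\ge c_0\,\beta\log^{34}(N\kappa).$$
Given $p,\beta,\kappa$ and the observed tiles, Algorithm 1 computes positive definite static tensors $W_1,W_2$ such that, with probability at least $1-N^{-9}$, $M$ is the unique minimizer of
$$\min_X\ \|W_1XW_2\|_*\quad\text{subject to}\quad X_t=M_t\ \ (t\in\Omega).\tag{3}$$
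The algorithm uses $\mathrm{poly}(N)$ matrix products, inversions and spectral decompositions.

Thus every tensor is recovered at rate $\rho(M)\,\mathrm{polylog}(N\kappa)$. The factor $\rho(M)$ cannot be improved for any tensor.

**Theorem 3.2.** Let $M\ne0$.

(a) With probability at least $1-p/\rho(M)$, there are tensors $M'\ne M$, arbitrarily close to $M$ and of the same multi-rank, that agree with $M$ on $\Omega$. When the tiles are frames, this holds for every set of fewer than $\rho(M)n_3$ frames.

(b) For any algorithm, every neighborhood of $M$ contains a tensor $M'$ of the same multi-rank, with $\rho(M')\le\rho(M)$, that the algorithm recovers with probability at most $p/\rho(M)$.

### 3.2 Tensor Completion without Weights

Let $P$ and $Q$ be the projectors onto the column and row spaces of $M$. Define the *coherence*
$$\mu(M)=\max\{\|\operatorname{dg}P\|,\|\operatorname{dg}Q\|\}.$$

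**Theorem 3.3.** There is an absolute constant $c_1$ such that, if $p\ge c_1\mu(M)\log^2N$, then $M$ is the unique minimizer of (3) with $W_1=I$ and $W_2=I$, with probability at least $1-N^{-10}$.

**A comment on incoherence.** For entries, the condition of [1] gives $\mu(M)\le\mu_0r/\min(n_1,n_2)$. For frames, $\operatorname{dg}P$ is the average of the column-space projectors of the Fourier slices. It is small when different frequencies use different spatial directions.

In every tiling, $\rho(M)\le\mu(M)$, because
$$\operatorname{rk}M-\operatorname{rk}(GM)=\tau\big(P\wedge(I-G)\big)\le\tau\big(P(I-G)\big)\le\mu(M)\operatorname{codim}G.$$
Section 5 shows that the weights in (3) cannot be dropped in general.

###ed### 3.3 Tensor Completion with Random Frame Sampling

A small perturbation of the factors makes both $\rho$ and $\log\kappa$ small.

**Corollary 3.4.** Let $M=F_1F_2^\top$ with $F_i\in\mathbb R^{n_i\times r\times n_3}$. Suppose each entry of $F_1,F_2$ is an arbitrary fixed number in $[-1,1]$ plus independent Gaussian noise of standard deviation $\sigma\in(0,1]$. For an absolute constant $c_2$ and any tiling, $M$ is recovered exactly with probability at least $1-N^{-8}$ when
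$$p\ge c_2\Big(\frac r{\min(n_1,n_2)}+\frac1{n_3}\Big)\log^{34}(N/\sigma).$$

For an $n\times n\times n$ tensor this is $O(r\log^{34}(n/\sigma))$ frames in expectation. Theorem 3.2 requires at least $r$.

## 4 Proof of the main results

Assume the hypotheses of Theorem 3.1 and put
$$L=\lceil C_0\log(N\kappa)\rceil,\qquad q=L^{30}\beta,\qquad b(m)=\frac m{L^{12}\beta}.$$
Here $C_0$ is a sufficiently large absolute constant. Thus $L$ exceeds every constant multiple of $\log N$ that occurs below, and $e^L$ exceeds every fixed polynomial in $N\kappa$ that occurs. Choose $c_0$ so that $p\ge L^{34}\beta$. We then have $L^4$ independent batches at rate $q$. Since $p\le1$, we also have $1/N\le\beta\le L^{-34}$.

Redundancy is used in the following form.

**Fact 4.1.** For every static projector $G$ there is $Z$ with $\|Z\|\le\kappa$ and $\operatorname{rk}(M-MGZ)\le\beta\operatorname{codim}G$. The same holds for $M^\top$.

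*Proof.* Let $Q$ project onto the left singular vectors of $MG$ with singular value at least $1/\kappa$, and take $Z=(QMG)^+M$. Then $MGZ=QM$. The range of $Q$ lies in the column space of $M$, so $\operatorname{rk}(M-QM)=\operatorname{rk}M-\tau Q$. ∎

The proof rests on two propositions, proved in Appendices A and B. The first makes the numerical row space of a known tensor incoherent. It also shows that few weights become very small if that row space resembles the row space of $M$.

**Proposition 4.1 (Balancing).** Given $X$ with $\|X\|\le e^L$ and $\varepsilon\ge e^{-L^3}$, one can compute a static $0\prec W\preceq I$ and a projector $P_0$ such that
$$\operatorname{dg}P_0\preceq32\beta I,\qquad \|XW(I-P_0)\|\le\varepsilon.$$
Suppose also that $XG-ZMG\in\mathcal L(j,\varepsilon)$ for some tensor $Z$ and some static projector $G$. Then at most $6\operatorname{codim}G+2j/\beta$ eigenvalues of $W$ are below $e^{-L^2}$.

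The second proposition completes a tensor whose row space is known up to rank $m$. It loses a number of spatial dimensions proportional to $m$, and it loses far fewer on the left than on the right.

**Proposition 4.2 (Partial completion).** Let $1/(2N)\le m\le N$ and $e^{-L^3}\le\varepsilon\le e^{-L}$. Let $P_0$ be a known projector with $\operatorname{dg}P_0\preceq32\beta I$. Let $A$ be a fixed tensor with $\|A\|\le1$ such that
$$AG-ZP_0G\in\mathcal L(m,\varepsilon),\qquad \|Z\|\le e^{3L^2},\qquad \operatorname{codim}G\le b(m)/2\tag{4}$$
for some unknown $Z$ and some unknown static projector $G$.

From at most $L^3$ batches of $A$, Algorithm 2 computes $Y$ for which the following holds with probability at least $1-2L^3N^{-20}$. We have $\|Y\|\le e^L$, and there are static projectors $G_1,G_2$ and a tensor $Z_0$ with $\|Z_0\|\le2$ such that

1. $\operatorname{codim}G_1\le b(m)/4$ and $\operatorname{codim}G_2\le12m/(L\beta)$;
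2. $\|G_1(A-Y)G_2\|\le e^{2L}\varepsilon$;
3. $Y-YG_2Z_0\in\mathcal L(4m/L,\varepsilon)$.

Both procedures use $\mathrm{poly}(N)$ matrix operations. The algorithm applies them alternately to $M$ and $M^\top$.

**Algorithm 1.** Put $m_s=N2^{-s}$ and $\varepsilon_s=e^{-L^3+5L^2s}$. Let $s_*$ be the least $s$ with $m_s\le1/N$. Let $M_s=M$ for even $s$ and $M_s=M^\top$ for odd $s$. Start from $X_0=0$. For $s=0,\dots,s_*+1$:

1. Apply Proposition 4.1 to $(X_s,\varepsilon_s)$, obtaining $W$ and $P_0$.
2. If $s\le s_*$, run Algorithm 2 on fresh batches of $A=M_sW$, with parameters $P_0$, $m_s$ and $e^{3L^2}\varepsilon_s$. Set $X_{s+1}=Y^\top$.

Return the last weight with odd $s$ as $W_1$, and the last weight with even $s$ as $W_2$.

The sampled tiles of $M_sW$ are available because $W$ is static. Also $s_*+1\le L/10$, so $\varepsilon_s\le e^{-L^3/2}$ throughout, and at least one batch is left unused.

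**Proof of Theorem 3.1.** Call $X$ an *$(m,\varepsilon)$-sketch* of $M$ if $\|X\|\le e^L$ and there are tensors $Z,Z'$ and a static projector $G$ such that
$$XG-ZMG\in\mathcal L(8m/L,\varepsilon),\qquad MG-Z'XG\in\mathcal L(m,\varepsilon),\tag{5}$$
with $\|Z'\|\le e^{2L^2}$ and $\operatorname{codim}G\le b(m)/2$.

We show that $X_s$ is an $(m_s,\varepsilon_s)$-sketch of $M_s$. For $s=0$, take $G=I$ and $Z=Z'=0$. For the inductive step, drop the subscript $s$ and put $\varepsilon'=e^{3L^2}\varepsilon$.

*Proposition 4.2 applies.* Let $G'$ project onto $W^{-1}\operatorname{range}G$. It is static, it has the same codimension as $G$, and $GWG'=WG'$. Multiply the second relation in (5) by $WG'$ and use $\|XW(I-P_0)\|\le\varepsilon$. This gives
$$MWG'-(Z'XW)P_0G'\in\mathcal L(m,\varepsilon'),\tag{6}$$
which is (4). Conditionally on the earlier batches, we obtain $Y,G_1,G_2,Z_0$.

*The column space of $Y$ nearly lies in that of $M$.* By conclusions 2 and 3,
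$$G_1Y-G_1M(WG_2Z_0)\in\mathcal L(4m/L,\,3e^{2L}\varepsilon').\tag{7}$$

*The column space of $M$ nearly lies in that of $Y$.* Let $H$ be the spectral projector of $W$ for eigenvalues at least $e^{-L^2}$. Proposition 4.1 and the first relation in (5) give $\operatorname{codim}H\le17m/(L\beta)$. Let $G''$ project onto $W\operatorname{range}(G_2\wedge H)$. Then
$$\operatorname{codim}G''\le\frac{29m}{L\beta},\qquad G''=WG_2\,(W^{-1}G''),\qquad \|W^{-1}G''\|\le e^{L^2}.$$
Fact 4.1 applied to $G''$ gives $Z_1$ with $\|Z_1\|\le\kappa e^{L^2}$ and $\operatorname{rk}(M-MWG_2Z_1)\le29m/L\le m/2$. By conclusion 2,
$$G_1M-G_1Y(G_2Z_1)\in\mathcal L\big(m/2,\ \kappa e^{L^2+2L}\varepsilon'\big).\tag{8}$$

The errors in (7) and (8) are at most $e^{5L^2}\varepsilon$, and $\operatorname{codim}G_1\le b(m/2)/2$. After transposing, (7) and (8) say that $Y^\top$ is an $(m/2,e^{5L^2}\varepsilon)$-sketch of $M^\top$. This completes the induction.

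*The last two weights.* Let $s\in\{s_*,s_*+1\}$, so that $m\le1/N\le\beta$. The bounds on $\operatorname{codim}G$ and $\operatorname{codim}H$ are below $1$, so $G=H=I$. Also $m<1/n_3$, so a tensor of average rank at most $m$ is zero. Thus (6) gives $\|MW(I-P_0)\|\le\varepsilon'$.

The nonzero singular values of $MW$ are at least $e^{-L^2}/\kappa$. Its row-space projector $Q$ therefore satisfies $\|Q(I-P_0)\|\le\kappa e^{L^2}\varepsilon'\le\sqrt\beta$. Hence
$$\|Q\|_{\rm row}\le\|P_0Q\|_{\rm row}+\|(I-P_0)Q\|\le7\sqrt\beta.$$
Applying this on both sides gives $\mu(W_1MW_2)\le49\beta$ for the original tensor $M$.

The unused batch is independent of $W_1,W_2$. By Theorem 3.3, $M$ is the unique minimizer under the constraints of that batch, and hence under all the constraints of (3). The total failure probability is at most $2L^4N^{-20}+N^{-10}\le N^{-9}$. ∎

**Proof of Theorem 3.2.** After transposing if necessary, choose a static projector $G$ of codimension $e\ge1$ with $\operatorname{rk}M-\operatorname{rk}(GM)=\rho e$, where $\rho=\rho(M)$. The space
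$$\mathcal N=\{z\in\operatorname{range}M:\ Gz=0\}$$
has dimension $\rho en_3$. View $z\in\mathcal N$ as a lateral slice, and let $M_z$ be $M$ with $z$ added to its first lateral slice.

The column space of $M$ is shift-invariant, so it contains that of $M_z$. For small $z$ the two spaces are equal, and so are the multi-ranks. Weyl's inequality and the compactness remark after Definition 3.2 give $\rho(M_z)\le\rho$ for small $z$.

Let $e_J$ be the rank of the block of $I-G$ on a row group $J$. An observed tile that meets the first lateral slice in $J$ imposes at most $e_J$ linear conditions on $z$. The expected total is at most $pen_3$. By Markov's inequality, with probability at least $1-p/\rho$ there are fewer than $\rho en_3$ conditions. Some nonzero $z\in\mathcal N$ then vanishes on $\Omega$. If the tiles are frames, each frame imposes at most $e$ conditions. This proves (a).

For (b), draw $z$ uniformly from a small ball in $\mathcal N$. On the event just described, the observations are a non-injective affine function of $z$. Any algorithm then outputs $M_z$ with conditional probability zero. Its success probability, averaged over $z$, is at most $p/\rho$. ∎

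## 5 Examples

**Random singular spaces.** The experiments of [1] truncate the t-SVD of a Gaussian tensor to tubal rank $r$. Up to conjugate symmetry, the column spaces of the Fourier slices are then independent and uniformly distributed. The same is true of the row spaces. Theorem 2.1 gives $\mu=O(r/\min(n_1,n_2)+\log N/n_3)$ with high probability, for every tiling. For an $n\times n\times n$ tensor, unweighted TNN minimization therefore succeeds from $O((r+\log n)\log^2n)$ frames.

**Anisotropic tensors.** Let $M$ be square and $(\beta,\kappa)$-redundant. Let $D$ be the static tensor $\operatorname{diag}(1,\delta,\dots,\delta)$ with $0<\delta\le1$. Then $DMD$ is $(\beta,\kappa/\delta^2)$-redundant, so the rate in Theorem 3.1 grows only polylogarithmically in $1/\delta$.

As $\delta\to0$, however, $DMD$ tends to a tensor supported on the single tube $x=M(1,1,:)$. Suppose the $\ell_1$ norm of the Fourier transform of $x$ can be lowered by changing one missing entry. By continuity, unweighted TNN minimization fails for all small $\delta$. This can happen when only one frame is missing.

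**Perturbed factors: proof of Corollary 3.4.** We may assume $r\le\min(n_1,n_2)/8$, since otherwise the hypothesis is void for large $c_2$. With probability at least $1-N^{-10}$, both factors have norm at most $N^3$.

Fix one factor $F$, with $n$ rows. Its Fourier slices $\hat F_\omega$, for $0\le\omega\le n_3/2$, are independent. Put $\eta=(\sigma/N)^c$ for a large constant $c$. We claim that, with high probability, the following holds for every real $n\times n$ orthogonal projector $G$ of codimension $e\le n/2$: the matrices $G\hat F_\omega$ together have at most $16e$ singular values below $\eta$.

Otherwise there are $k=16e+1$ frequencies $\omega_i$ and unit vectors $z_i$ with $\|G\hat F_{\omega_i}z_i\|<\eta$. Vectors with the same frequency are orthonormal, and they are real if that slice is real. Cover the set of configurations $(G,(\omega_i,z_i)_i)$ by a net of mesh $\eta/N^3$ contained in that set. The net has at most
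$$n_3^k\,(CN^4/\eta)^{ne+2rk}$$
points, and $ne+2rk\le nk/3$.

At some net point, all $k$ norms are at most $3\eta$. For a fixed net point, the real parts of these $k$ vectors are independent Gaussians in dimension at least $n/2$, with covariance at least $\sigma^2I/2$. This event therefore has probability at most $(C\eta/\sigma)^{nk/2}$. The union bound gives $(CN^3\eta^{1/6}\sigma^{-1/2})^{nk}\le N^{-12}$. Summing over $e$ proves the claim.

The case $e=0$ shows that both factors have smallest singular value at least $\eta$, so $\operatorname{rk}M=r$. For $e\le n/2$, each of $GM$ and $MG$ then has at least $rn_3-32e$ singular values that are at least $\eta^2$. For $e>n/2$, Definition 3.2 requires nothing once $\beta\ge2r/n$. Thus $M/N^6$ is $(\beta,\kappa)$-redundant with
$$\beta=\frac{2r}{\min(n_1,n_2)}+\frac{32}{n_3},\qquad \kappa=\frac{N^6}{\eta^2}.$$
Theorem 3.1 finishes the proof. ∎

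## 6 Conclusion

For entries, scan lines, patches and whole frames, the loss rate $\rho$ determines the sampling rate of each tensor up to a factor polylogarithmic in $N\kappa$. Incoherence can be produced from the samples instead of being assumed.

Two limitations remain. The exponent 34 has not been optimized, so Theorem 3.1 is informative only for very large tensors, whereas Theorem 3.3 has exponent 2. We also do not know whether the dependence on $\log\kappa$ can be removed for frame sampling.

## Appendix A: Proof of Proposition 4.1

*Construction.* Put $\Sigma=X^\top X$, $\lambda=\varepsilon^2$ and $\gamma=8\beta$. For static $\Lambda\succ0$, define
$$\Phi(\Lambda)=\gamma\lambda I+(1-\gamma)\big(\operatorname{dg}[(\Sigma+\Lambda)^{-1}]\big)^{-1}.$$
This map preserves the semidefinite order. Moreover
$$\Lambda\preceq\big(\operatorname{dg}[(\Sigma+\Lambda)^{-1}]\big)^{-1}\preceq\Lambda+\|\Sigma\|I.$$
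Its iterates from $\lambda I$ therefore increase and stay below $(\lambda+\|\Sigma\|/\gamma)I$.

Stop at the first iterate with $\Phi(\Lambda)\preceq(1+\gamma)\Lambda$. Each earlier iteration multiplies the determinant of the first frame by at least $1+\gamma$, so there are $O(N^2L^3)$ iterations. Set
$$W=\varepsilon\Lambda^{-1/2},\qquad \Pi=W\Sigma W(W\Sigma W+\lambda I)^{-1}.$$
Conjugating $\Lambda\preceq\Phi(\Lambda)\preceq(1+\gamma)\Lambda$ by $\Lambda^{-1/2}$ gives
$$I\preceq\gamma W^2+(1-\gamma)(I-\operatorname{dg}\Pi)^{-1}\preceq(1+\gamma)I.$$
The upper bound implies $\operatorname{dg}\Pi\preceq2\gamma I$, and hence $(I-\operatorname{dg}\Pi)^{-1}\preceq I+2\operatorname{dg}\Pi$. Combining this with the lower bound,
$$4\beta(I-W^2)\preceq\operatorname{dg}\Pi\preceq16\beta I.\tag{9}$$
Let $P_0$ be the spectral projector of $W\Sigma W$ for $[\lambda,\infty)$. Since $P_0\preceq2\Pi$, the first two assertions follow.

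*Small weights.* Put $g=\operatorname{codim}G$. Let $B_t$ be the spectral projector of $W$ for eigenvalues below $t$, and let $f(t)=\tau B_t$. Fix $t\le1$ and put $t'=e^{-L}t$. Let $B$ project onto $\operatorname{range}B_{t'}\cap W^{-1}\operatorname{range}G$. Then $B$ is static and $\tau B\ge f(t')-g$. By (9),
$$\tau(B\Pi)\ge3\beta\,\tau B.\tag{10}$$

For an upper bound, put $G_t=G\wedge(I-B_t)$. Fact 4.1 gives $M=MG_tZ'+K$ with $\|Z'\|\le\kappa$ and $\operatorname{rk}K\le\beta(g+f(t))$. Write also $XG=ZMG+J+E$ with $\operatorname{rk}J\le j$ and $\|E\|\le\varepsilon$.

For a unit vector $x\in\operatorname{range}B$, set $y=(I-G_tZ')Wx$ and $z=W^{-1}y$. Then $y\in\operatorname{range}G$ and
$$\|x-z\|\le\kappa t'/t,\qquad \|y\|\le2\kappa t',\qquad XWz=ZKWx+Jy+Ey.$$
The conditions $KWx=0$ and $Jy=0$ define a subspace of $\operatorname{range}B$ of codimension at most $(\operatorname{rk}K+j)n_3$. On that subspace,
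$$x^\top\Pi x=\min_w\big(\|x-w\|^2+\|XWw\|^2/\lambda\big)\le5\kappa^2e^{-2L}\le\beta,$$
by taking $w=z$. Since $\Pi\preceq I$, it follows that $\tau(B\Pi)\le\beta\,\tau B+\beta(g+f(t))+j$. Together with (10),
$$f(e^{-L}t)\le\tfrac12f(t)+\tfrac32g+\frac j{2\beta}.$$
Iterating $L$ times from $t=1$ gives $f(e^{-L^2})\le\frac12+3g+j/\beta$. As $f$ is integer-valued, $f(e^{-L^2})\le6g+2j/\beta$. ∎

## Appendix B: Proof of Proposition 4.2

Write $b=b(m)$ and put
$$\alpha=L^{11}\beta,\qquad a=\frac m{L^{20}\beta},\qquad d=\frac m{L^{24}\beta},\qquad \lambda=e^{-4L^3}.$$
Thus $\alpha b=m/L$ and $qd=L^6m$. With $u=\lceil\log_2N\rceil+2$, define the convex increasing function
$$g(x)=x^u\quad(0\le x\le1),\qquad g(x)=1+u(x-1)\quad(x\ge1).$$
To *delete* a unit vector $v$ from a static projector $H$ is to subtract $vv^\top$ from its first frame. The vector always lies in the range of that frame. If fewer vectors remain than are requested, we delete them all.

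**Algorithm 2.** Start with $X=0$, $H_1=I$, $H_2=I$ and $\theta=\sqrt N$. While $\theta>e^L\varepsilon$, perform the following pass.

1. *Sample.* With a fresh batch $\Omega$, put $R=H_1\mathcal R_\Omega(A-X)H_2$ and $\nu=\theta/(100\sqrt m)$.
2. *Filter.* Repeat the following round $L^4$ times. Delete from $H_1$ the $\lfloor a\rfloor$ leading eigenvectors of $\operatorname{dg}g(RR^\top/\nu^2)$. Delete from $H_2$ the $\lfloor b\rfloor$ leading eigenvectors of $\operatorname{dg}g(R^\top R/\nu^2)$. Replace $R$ by $H_1RH_2$.
3. *Split.* Write $R=S+R'$, where $S$ is the part of the t-SVD with singular values above $\nu$. Put $\Sigma=P_0+(X+S)^\top(X+S)$.
4. *Trim.* Let $\Pi=H_2\Sigma H_2(H_2\Sigma H_2+\lambda I)^{-1}$. While $\operatorname{dg}\Pi$ has an eigenvalue above $\alpha$, delete its eigenvector from $H_2$ and recompute $\Pi$. Then let $P$ be the spectral projector of $H_2\Sigma H_2$ for $[\lambda,\infty)$.
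5. *Update.* Replace $X$ by $H_1(X+S+R'P)H_2$ and $\theta$ by $\theta/3$.

Return $Y=X$.

There are between $1$ and $L^3$ passes. After step 4,
$$P\preceq H_2,\quad \operatorname{dg}P\preceq2\alpha I,\quad \|P_0H_2(I-P)\|\le\sqrt\lambda,\quad \|(X+S)H_2(I-P)\|\le\sqrt\lambda.\tag{11}$$

We need three deterministic lemmas.

**Lemma B.1 (Restriction).** Let $P$ be a projector, let $G$ be a static projector, and let $P_G$ project onto $\operatorname{range}(GP)$.

(i) $\|(I-P)P_G\|_F^2\le\tau((I-G)P)$.

(ii) For a static projector $G'\preceq G$, we have $\tau((G-G')P_G)\le\tau((I-G')P)$.

(iii) There is $Z$ with $\|Z\|\le2$ and $\operatorname{rk}(P-PGZ)\le2\tau((I-G)P)$.

*Proof.* We have $GPG\preceq P_G\preceq G$, $\tau P_G\le\tau P$ and $P_GP=GP$. The left side of (i) is $\tau P_G-\tau(GP)$. The left side of (ii) is $\tau P_G-\tau(G'P_G)\le\tau P-\tau(G'P)$. These give (i) and (ii).

For (iii), let $Q$ be the spectral projector of $PGP$ for $[1/2,1]$, and take $Z=(PGP)^+Q$. Then $PGZ=Q$ and $\tau(P-Q)\le2\tau(P-PGP)$. ∎

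**Lemma B.2 (Filter).** At the start of step 2, suppose there are static projectors $G_i\preceq H_i$ with $\tau(H_1-G_1)\le a$ and $\tau(H_2-G_2)\le b$, such that
$$G_1RG_2=\Delta+\Xi,\qquad \|\Delta\|_F\le\theta,\qquad \|\Xi\|\le\nu/8.$$
Suppose also that $\|X\|\le e^L$. Then $\operatorname{rk}S\le Lm$ and $\|S\|_F\le\theta\sqrt L$.

*Proof.* The hypothesis survives each round if $G_i$ is replaced by $G_i\wedge H_i$. Let $\psi=\tau g(R^\top R/\nu^2)$, which never increases. Initially $\|R\|_F\le e^{2L}$ and $\nu\ge e^{-L^3}$, so $\psi\le e^{3L^3}$.

We show that a round multiplies $\psi$ by at most $1-1/(100\sqrt u)$ whenever $\psi\ge Lm$. After $L^4$ rounds we then have $\psi\le Lm$. Both conclusions follow, since $g(x)\ge x$ for $x\ge1$.

Rescale so that $\nu=1$. Put $B_i=H_i-G_i$ and $h(x)=g(x)/x\le u$, with $h(0)=0$. Define
$$V=R\,h(R^\top R),\qquad x_1=\tau\big(B_1g(RR^\top)\big),\qquad x_2=\tau\big(B_2g(R^\top R)\big).$$
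Splitting the eigenvalues at $1/4$ gives $\tau h(RR^\top)\le4\psi+N4^{1-u}\le5\psi$. Since $VV^\top=(gh)(RR^\top)$, Cauchy–Schwarz gives
$$\|V\|_F^2\le u\psi,\quad \|V\|_*\le\sqrt5\,\psi,\quad \|B_1V\|_F^2\le ux_1,\quad \|B_1V\|_*\le\sqrt{5x_1\psi}.$$
Take the inner product of $V$ with $R=G_1RG_2+B_1R+RB_2-B_1RB_2$. This yields
$$\psi=\langle V,\Delta+\Xi\rangle+x_1+x_2-\langle B_1V,RB_2\rangle.$$
The first term is at most $100\sqrt{u\psi m}+\sqrt5\psi/8\le\psi/2$.

For the last term, split $R$ at singular value $1$. The upper part $R_>$ satisfies $\|R_>B_2\|_F^2\le x_2$, and the lower part has norm at most $1$. Therefore
$$\psi/2\le x_1+x_2+\sqrt{ux_1x_2}+\sqrt{5x_1\psi},$$
which forces $\max(x_1,x_2)\ge\psi/(100\sqrt u)$.

The eigenvalues deleted on the left sum to at least $x_1$, by Ky Fan's principle. For the new projector $H_1'$, convexity of $g$ gives
$$\tau g(H_1'RR^\top H_1')\le\tau\big(H_1'g(RR^\top)\big)\le\psi-x_1.$$
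The deletion on the right can only lower the singular values further. By symmetry, the new value of $\psi$ is also at most $\psi-x_2$. ∎

**Lemma B.3 (Trim).** Suppose step 4 changes $H_2$ from $H$ to $H'$. Let $Q$ be a projector whose range contains that of $H\Sigma H$. Then
$$\alpha\,\tau(H-H')\le\log(1+\|\Sigma\|/\lambda)\;\tau\big((H-H')Q\big).$$

*Proof.* Let $\Psi(H)=\tau\log(I+H\Sigma H/\lambda)$. For a static projector $B\preceq H$, the Schur complement formula gives
$$\Psi(H)-\Psi(H-B)=-\tau\log(I-B\Pi B),$$
where $\Pi$ is computed at $H$. This is at least $\tau(B\Pi)$, so each deletion lowers $\Psi$ by at least $\alpha$.

Now take $B=H-H'$ and $\eta=\lambda/(\lambda+\|\Sigma\|)$. We have $\Pi\preceq(1-\eta)Q$, and $-\log(1-(1-\eta)x)\le x\log(1/\eta)$ on $[0,1]$. So the total decrease is at most $\log(1/\eta)\,\tau(BQ)$. ∎

**Proof of Proposition 4.2.** We maintain two statements after $s$ passes.

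- **(I1)** There are static projectors $G_1\preceq H_1$ and $G_2\preceq H_2\wedge G$, independent of the future batches, with
$$\|G_1(A-X)G_2\|_F\le\theta,\qquad \tau(H_1-G_1)\le2ds,\qquad \tau(H_2-G_2)\le b/2+2ds.$$
- **(I2)** Every $S$ computed so far satisfies the conclusions of Lemma B.2.

Initially take $G_1=I$ and $G_2=G$. Since $s\le L^3$, the two dimension bounds in (I1) never exceed $a$ and $b$, respectively.

*(a) Consequences of (I2).* The following bounds hold at any time at which (I2) holds, including during a pass. Summing the geometrically decreasing updates gives $\|X\|\le e^L$ and $\|X+S\|\le e^L$.

Let $\mathcal W$ be the sum of three kinds of spaces: the range of $P_0$, the row space of the low-rank term in (4), and the row spaces of all $S$ computed so far. Its projector is $P_0+P_1$, where $P_1$ is a projector with $\tau P_1\le2L^4m$. By induction, the row space of $XH_2$ and the range of $H_2\Sigma H_2$ lie in $H_2\mathcal W$.

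Let $c$ be the current codimension of $H_2$. By Lemmas B.3 and B.1(ii), each trim has deleted at most $(5L^3/\alpha)(32\beta c+2L^4m)$ vectors. The filters have deleted at most $L^7b$ in total. Hence
$$c\le L^7b+\frac{5L^6}\alpha(32\beta c+2L^4m),\qquad\text{so}\qquad c\le\frac{11m}{L\beta}.\tag{12}$$

Let $F\preceq H_2$ be any static projector with $\tau(H_2-F)\le b$, and let $Q_F$ project onto $F\mathcal W$. Lemma B.1(i) applied to $P_0+P_1$ gives
$$\|(I-P_0)Q_F\|_F^2\le32\beta(c+b)+2\tau P_1\le5L^4m.\tag{13}$$

*(b) Flattening the error.* At the start of a pass, let $\Delta=G_1(A-X)G_2$ and $K=\Delta(I-P_0)$. By (4), $\|\Delta(I-Q_{G_2})\|\le\varepsilon$. Then (13) gives
$$\|K\|_*\le\theta\sqrt{5L^4m}+N\varepsilon\le3L^2\theta\sqrt m.$$
Use the t-SVD to write $K=K_1K_2^\top$ with $\|K_1\|_F^2=\|K_2\|_F^2=\|K\|_*$.

For a tensor $U$, at most $d$ eigenvalues of $\operatorname{dg}(UU^\top)$ exceed $\|U\|_F^2/d$. Let $G[U]$ be the spectral projector for the remaining eigenvalues. Set
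$$G_1^\circ=G_1\wedge G[\Delta]\wedge G[K_1],\qquad G_2^\circ=G_2\wedge G[\Delta^\top]\wedge G[K_2].$$
Each side loses at most $2d$ dimensions. Now
$$\Delta^\circ:=G_1^\circ\Delta G_2^\circ=(G_1^\circ\Delta)(G_2^\circ P_0)^\top+(G_1^\circ K_1)(G_2^\circ K_2)^\top.$$
Using (1) and $\beta\le m/d$, we obtain for every tile $t$
$$\|\Delta^\circ\|_{\rm row},\ \|\Delta^{\circ\top}\|_{\rm row}\le\frac\theta{\sqrt d},\qquad \|\Delta^\circ_t\|\le\frac{4L^2\theta\sqrt m}d,\qquad \|\Delta^\circ_t\|_F\le4L^2\theta\sqrt{\frac md}.$$

*(c) Sampling noise.* Put $\Xi=\mathcal R_\Omega\Delta^\circ-\Delta^\circ$. The tensor $\Delta^\circ$ is independent of the batch. With probability at least $1-2N^{-20}$,
$$\|\Xi\|\le\frac{2\theta}{L^{5/2}\sqrt m},\qquad \|\Xi P_0\|_F\le\frac\theta L.\tag{14}$$
The first bound is (2) with $qd=L^6m$.

For the second, $(\Delta^\circ_t)^\top\Delta^\circ_t$ is static, so $\|\Delta^\circ_tP_0\|_F^2\le32\beta\|\Delta^\circ_t\|_F^2$. Apply Theorem 2.1 to the vectorized summands of $\Xi P_0$, with $v=32\beta\theta^2/q$ and $B=23\theta L^{-1}\sqrt{\beta/q}$.

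Static tensors commute with sampling, so $G_1^\circ RG_2^\circ=\Delta^\circ+\Xi$ in step 1. Lemma B.2 applies, and (I2) is preserved.

*(d) Contraction.* After step 4, put $G_i'=G_i^\circ\wedge H_i$. These projectors satisfy the dimension bounds of (I1) for $s+1$. Put $B=H_2-G_2'$. By (11),
$$\tau\big((I-G_2')P\big)=\|BP\|_F^2\le2\alpha b\le m.\tag{15}$$
With $X$ still denoting the old iterate, let
$$D=G_1'(A-X-S)G_2'=G_1'(R'-\Xi)G_2'.$$
Then $\|D\|\le2\nu$. Since $P=G_2'P+BP$, the new error is
$$G_1'(A-X-S-R'P)G_2'=\big[D(I-P)-G_1'\Xi G_2'P-G_1'R'BP\big]G_2'.$$

The third term has Frobenius norm at most $\nu\sqrt m$, by (15).

For the second term, the range of $G_2'P$ lies in $G_2'\mathcal W$. By (13) and (14),
$$\|\Xi G_2'P\|_F\le\|\Xi P_0\|_F+\|\Xi\|\sqrt{5L^4m}\le6\theta/\sqrt L.$$
This bound holds even though $G_2'$ and $P$ depend on the batch.

For the first term, let $P'$ project onto $\operatorname{range}(G_2'P)$. By (4), (11) and $(\|Z\|+1)\sqrt\lambda\le\varepsilon$, we have $D(I-P')\in\mathcal L(m,2\varepsilon)$. Its spectral norm is at most $2\nu$, so
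$$\|D(I-P')\|_F\le2\nu\sqrt m+2\varepsilon\sqrt N.$$
Also $\|DP'(I-P)\|_F\le2\nu\sqrt m$, by Lemma B.1(i) and (15).

Altogether, the new error has Frobenius norm at most
$$5\nu\sqrt m+2\varepsilon\sqrt N+6\theta/\sqrt L\le\theta/3.$$
This preserves (I1).

*(e) The output.* At termination, (I1) gives $\|G_1(A-Y)G_2\|\le\sqrt Ne^L\varepsilon\le e^{2L}\varepsilon$. Also $\operatorname{codim}G_1\le L^7a+a\le b/4$, and (12) gives $\operatorname{codim}G_2\le12m/(L\beta)$. These are conclusions 1 and 2.

The last projector $P$ satisfies $\|Y(I-P)\|\le\sqrt\lambda$, by (11). Lemma B.1(iii) and (15) give $Z_0$ with $\|Z_0\|\le2$ and $\operatorname{rk}(P-PG_2Z_0)\le4\alpha b=4m/L$. Therefore
$$Y-YG_2Z_0=Y(P-PG_2Z_0)+Y(I-P)(I-G_2Z_0)\in\mathcal L(4m/L,\varepsilon),$$
which is conclusion 3. ∎

## Appendix C: Proof of Theorem 3.3

We use the golfing scheme of Gross [20] with matrix-valued versions of the norms of Chen [21]. Write $\mu=\mu(M)\ge1/N$, and let $P,Q$ be as in Section 3.2. Let $\mathcal P_TZ=PZ+ZQ-PZQ$ be the orthogonal projection onto the tangent space $T$. Define
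$$\|Z\|_\mu=\max\Big\{\frac{\|Z\|_{\rm row}}{\sqrt\mu},\ \frac{\|Z^\top\|_{\rm row}}{\sqrt\mu},\ \frac{\max_t\|Z_t\|}\mu\Big\}.$$
Take $k=\lceil2\log_2N\rceil+3$ batches at rate $q=C_1\mu\log N$, where $C_1$ is a large constant. Let $\mathcal R_1,\dots,\mathcal R_k$ be their sampling operators.

*Injectivity on $T$.* For $Z\in T$, write $Z=PZ+(I-P)ZQ$. Then (1) gives $\|Z_t\|_F^2\le2\mu\|Z\|_F^2$ for every tile. Theorem 2.1, with $B=v=2\mu/q$, yields
$$\|\mathcal P_T\mathcal R_1\mathcal P_T-\mathcal P_T\|\le1/2.$$
Suppose $H$ vanishes on $\Omega$, and put $H_\perp=H-\mathcal P_TH$. On the first batch we have $\mathcal P_TH=-H_\perp$. Hence
$$\|\mathcal P_TH\|_F\le\sqrt{2/q}\,\|H_\perp\|_F\le\sqrt2\,N\|H_\perp\|_*.\tag{16}$$

*One golfing step.* Fix $Z$ with $\|Z\|_\mu=1$, and let $\Xi=\mathcal R_iZ-Z$. By (2), $\|\Xi\|\le1/6$.

A strip of $\Xi Q$ has the form $\sum_t\xi_tZ_{[t]}Q_{[t]}$. Here $t$ runs over the tiles of one row group, $Z_{[t]}$ is the matrix in tile $t$, and $Q_{[t]}$ is the matching strip of $Q$. The scalars $\xi_t$ are independent and centered, with absolute value and variance at most $1/q$.

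We have $Q_{[t]}Q_{[t]}^\top\preceq\mu I$ and $\sum_tQ_{[t]}^\top Q_{[t]}=Q$. The two variances are therefore at most $\mu\|Z\|_{\rm row}^2/q$ and $\max_t\|Z_t\|^2/q$. Both are at most $\mu^2/q$, and each summand has norm at most $\mu^{3/2}/q$. Theorem 2.1 and a union bound over the groups give $\|\Xi Q\|_{\rm row}\le\sqrt\mu/6$. By symmetry, $\|\Xi^\top P\|_{\rm row}\le\sqrt\mu/6$.

By (1), each of $P\Xi=P(\Xi^\top P)^\top$, $\Xi Q=(\Xi Q)Q^\top$ and $P\Xi Q$ now has $\|\cdot\|_\mu$ norm at most $1/6$. Thus $\|\mathcal P_T\Xi\|_\mu\le1/2$.

*The certificate.* Let $Z_0$ be the partial isometry in the polar decomposition of $M$. Since $Z_0=PZ_0Q$, (1) gives $\|Z_0\|_\mu\le1$. Put
$$Z_i=Z_{i-1}-\mathcal P_T\mathcal R_iZ_{i-1},\qquad Y=\sum_{i=1}^k\mathcal R_iZ_{i-1}.$$
Each $Z_{i-1}$ is independent of batch $i$, so $\|Z_i\|_\mu\le2^{-i}$. The tensor $Y$ is supported on $\Omega$ and satisfies
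$$\|\mathcal P_TY-Z_0\|_F=\|Z_k\|_F\le\sqrt N\,2^{-k},\qquad \|Y-\mathcal P_TY\|\le\tfrac16\sum_{i\ge0}2^{-i}=\tfrac13.$$

For $H$ vanishing on $\Omega$, we have $\langle Y,H\rangle=0$. The subgradient inequality for the nuclear norm and (16) give
$$\|M+H\|_*-\|M\|_*\ge\langle Z_0-Y,H\rangle+\|H_\perp\|_*\ge\big(1-\tfrac13-\tfrac14\big)\|H_\perp\|_*.$$
The right side is positive unless $H_\perp=0$, in which case $H=0$ by (16). So $M$ is the unique minimizer. Theorem 2.1 was used at most $(N+1)k+1$ times, so the failure probability is at most $N^{-10}$. ∎
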